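# Knowing the Distribution Improves the One-Inclusion Graph Bound by a Term of Order $1/(m\log m)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Long and Srinivasan proved that the bound $d/(m+1)$ on the mistake probability of the One-Inclusion Graph Algorithm is optimal up to a factor that tends to 1 logarithmically slowly. Their lower bound applies even to algorithms that know the distribution of the examples. We show that for such algorithms the logarithmic loss is unavoidable, and we find its constant. For every fixed VC-dimension $d$, the best possible bound is $\frac dm-\frac{\kappa_d+o(1)}{m\log_2 m}$, where $\kappa_d=2\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$.

**Key Words and Phrases:** Bayes-optimal prediction, Fixed-distribution learning, One-inclusion graph, Prediction model, VC-dimension.

## I INTRODUCTION

An algorithm in the prediction model [1] sees $m$ points drawn independently from a distribution $D$ and labeled by a target $f$ from a known class $\mathcal F$. It must then predict the label of one more random point. Let $p(d,m)$ be the smallest mistake probability that can be guaranteed for all classes of VC-dimension at most $d$. Let $q(d,m)$ be the same quantity when the algorithm is told $D$.

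Haussler, Littlestone and Warmuth [1] proved that $p(d,m)\le d/(m+1)$. The matching lower bound of Li, Long and Srinivasan [2] uses root-to-leaf paths in a forest of $d$ trees. Like the argument of [3], it fixes $D$ and randomizes only the target. For fixed $d$, these results therefore give
$$\frac dm\left(1-O\left(\frac{(\log\log m)^2}{\log m}\right)\right)\le q(d,m)\le p(d,m)\le\frac d{m+1}.$$
Is the slow convergence on the left a defect of the construction, or can an algorithm that knows $D$ always save something of this order? The upper bounds known to us do not decide this. The optimal density bound for one-inclusion graphs [4] improves the right side by only $O(m^{-2})$, and the Bayesian analysis of [5] again gives $d/(m+1)$. Knowledge of $D$ can be very useful in particular problems [6], but here the saving must be guaranteed for all of them.

We show that, for every fixed $d\ge1$,
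$$q(d,m)=\frac1m\left(d-\frac{\kappa_d+o(1)}{\log_2m}\right),\qquad \kappa_d=\frac{2\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}.\tag{1}$$
Thus $\kappa_1=2$, $\kappa_2=\pi$, $\kappa_3=4$, and $\kappa_d\sim\sqrt{2\pi d}$. This removes the $(\log\log m)^2$ factor from [2], and shows that no argument with a fixed distribution can improve the second-order term further. It also shows that forests are not the hardest classes when $d\ge2$: treating the trees separately saves $2d$ in place of $\kappa_d$.

Our lower bound replaces trees by linear equations modulo a power of two, which are related to the integer lattices of [7]. For the upper bound, we show that in any nearly hardest problem, a typical sample has exactly $d$ points whose labels are surprising given the others. When two points compete for the same role and are within one bit of being equally surprising, they help to predict each other. A sample carries only about $d\log_2m$ bits, so such ties cannot be too rare.

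We borrow shifting and weighted one-inclusion graphs from [8], the counting of bases from [9, 10], and the use of entropy to bound the dependence between two new labels from [11].

## II PRELIMINARIES

Domains are countable, as in [2]. Formally, $q(d,m)=\sup_{\mathcal F,D}\inf_{\mathcal A}\sup_{f\in\mathcal F}\Pr(\text{mistake})$, where $\mathcal F$ has VC-dimension at most $d$ and the algorithm $\mathcal A$ may be randomized. Throughout, $d$ is fixed, $\log$ has base 2, and $L=\log m$. Let $\gamma(t)=t^{d-1}e^{-t}/(d-1)!$. The duplication formula for $\Gamma$ gives
$$\Big(\int_0^\infty\sqrt{\gamma(t)}\,dt\Big)^2=2\kappa_d.$$

A *problem of size $m$* consists of a class $\mathcal F$ of VC-dimension at most $d$ on a finite domain $X$, a prior $\Pi$ on $\mathcal F$, and a measure $\xi$ on $X$ of total mass $m$. The target $f$ is drawn from $\Pi$, and the sample $S$ is an independent Poisson process of intensity $\xi$. Samples are multisets, whose repeated elements count as different points. We combine them with $+$ and $-$.

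For a multiset $U$ and $x\in U$, put
$$w(U)=\Pi\{f':f'=f\text{ on }U\},\qquad a_x(U)=\log\frac{w(U-x)}{w(U)},\qquad r_x(U)=2^{a_x(U)}-1.$$
Thus $r_x(U)$ is the posterior odds against the true label of $x$, given the other labels.

Let $\mathrm{err}_S(x)$ be the smaller of the posterior probabilities of the two labels of $x$, given the labeled sample. Set
$$W=\mathbf E\int \mathrm{err}_S(x)\,d\xi(x).$$
The Bayes-optimal algorithm errs with probability $W/m$. Let $W^*(m)$ be the supremum of $W$ over problems of size $m$. With $m_\pm=m\pm m^{2/3}$,
$$W^*(m_+)/m_+-O(m^{-2})\le q(d,m)\le W^*(m_-)/m_-+O(m^{-2}).$$
To see this, restrict $D$ to a finite set of probability at least $1-m^{-3}$, apply the minimax theorem, and use Poisson tail bounds. Hence (1) follows from Theorems 2 and 3 below.

We often use the Mecke formula [12]: the expected sum of $F(x_1,\dots,x_j,\,S-x_1-\dots-x_j)$ over ordered tuples of distinct points of $S$ is $\int\mathbf EF(x_1,\dots,x_j,S)\,d\xi^j$.

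For $A\subseteq\{0,1\}^n$, let $\mathrm{edg}(A)$ count the pairs in $A$ at Hamming distance one. *Shifting* $A$ in a coordinate changes that coordinate of each member from 1 to 0, unless the result is already in $A$. Shifting preserves inclusions between sets.

**Lemma 1** *Let $A$ and $\mathcal F$ have VC-dimension at most $d$.*

*(i) [1, 8, 13] We have $|A|\le\sum_{i\le d}\binom ni$ and $\mathrm{edg}(A)\le d|A|$. Shifting preserves $|A|$, does not increase the VC-dimension, and does not decrease $\mathrm{edg}(A)$.*

*(ii) [8, 14] For any distribution on $\mathcal F$ and $0<\rho<1/2$, the domain can be partitioned into $\rho^{-O(1)}$ parts so that any two points in one part receive different labels with probability at most $\rho$.*

*(iii) [15] There is an algorithm that, from $n$ examples, outputs a hypothesis which, for every $\rho\in(0,1)$, has error $O((d+\ln(1/\rho))/n)$ with probability at least $1-\rho$.*

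## III THE LOWER BOUND

**Theorem 2** $W^*(m)\ge d-(\kappa_d+o(1))/L$.

**Proof:** Let $A=2\ln L$, $h=\lfloor\log(m/A)\rfloor$ and $G=\mathbb Z_{2^h}^d$. The domain is $G\times\mathbb Z_{2^h}$. For $a\in G$, let $f_a(v,c)=1$ iff $v\cdot a=c$. We choose $a$ uniformly.

Any $d+1$ integer vectors in dimension $d$ satisfy an integer relation with an odd coefficient. So among any $d+1$ elements of $G$, one is a combination of the others. If $d+1$ equations are simultaneously satisfiable, one of them therefore follows from the rest. This shows that the VC-dimension is at most $d$.

Choose $0=t_0<\dots<t_h=A$ so that $\sqrt\gamma+A^{-2}$ has the same integral over each $[t_j,t_{j+1}]$. Put $\delta_j=t_{j+1}-t_j$ and $\delta=\max_j\delta_j=O(A^2/L)$. By the mean value theorem, there are $t_j^*\in[t_j,t_{j+1}]$ with
$$\sum_j\delta_j^2\gamma(t_j^*)\le\frac{(\sqrt{2\kappa_d}+1/A)^2}h=\frac{2\kappa_d+o(1)}L.\tag{2}$$
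Let $\nu=\sum_j\delta_j\nu_j$, where $\nu_j$ is the uniform distribution on $2^jG$, and give the point $(v,c)$ mass $\nu(v)$. The total mass is $2^hA\le m$. Put the remaining mass on an extra point whose label is always 0.

Write the examples as $(v,v\cdot a+c)$. The vectors $v$ of the positive examples ($c=0$) form a Poisson process of intensity $\nu$, independent of the negative examples. Let $H$ be the subgroup they generate, and let $V=\nu(G\setminus H)$. We first estimate $\mathbf EV$, and then show that $W\ge\mathbf EV-o(1/L)$.

*The positive examples.* Generate them from a rate-one Poisson process $\tau_1<\tau_2<\cdots$ and independent uniform $u_1,u_2,\ldots\in G$. If $\tau_n\in[t_j,t_{j+1})$, the $n$th vector is $2^ju_n$. Put $\tau=\tau_{d-1}$, with $\tau_0=0$. Choose $z\in G$ with an odd coordinate and orthogonal to $u_1,\dots,u_{d-1}$. Then $u\cdot z$ is uniform when $u$ is uniform.

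For $0\le i<h$, let $\rho_i(t)=1-2^{j-i-1}$ on $[t_j,t_{j+1})$ for $j\le i$, and $\rho_i(t)=0$ elsewhere. This is the probability that a fresh vector $v$ generated at time $t$ has $2^{i+1}\nmid v\cdot z$. Put
$$\Phi_i=\int\rho_i,\qquad\Phi_{-1}=0,\qquad \phi_i=\Phi_i-\Phi_{i-1}=\sum_{j\le i}2^{j-i-1}\delta_j\le\delta.$$
Note that $t_{i+1}-\delta\le\Phi_i\le t_{i+1}$.

The vectors for which $v\cdot z$ is an odd multiple of $2^i$ have $\nu$-mass $\phi_i$. They all lie outside $H$ if every sampled vector has $2^{i+1}\mid v\cdot z$. Hence
$$\mathbf EV\ge\sum_i\phi_i\,\mathbf E\exp\Big(-\int_\tau^\infty\rho_i\Big).$$
If $\tau\in[t_j,t_{j+1})$ with $j\le i$, the integral is at most $(\Phi_i-\tau)^++\delta2^{j-i}$. It vanishes if $\tau\ge t_{i+1}$, and equals $\Phi_i$ if $d=1$. For $d>1$, the density of $\tau$ is at most 1. In all cases the expectation is at least
$$\mathbf Ee^{-(\Phi_i-\tau)^+}-2\delta^2=\Pr(\tau_d>\Phi_i)-2\delta^2.$$
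The density of $\tau_d$ is the Lipschitz function $\gamma$, so Taylor's formula gives
$$\mathbf EV\ge\int_0^{\Phi_{h-1}}\Pr(\tau_d>t)\,dt-\frac12\sum_i\phi_i^2\gamma(\Phi_i)-O(A\delta^2).$$
The integral is $d-o(1/L)$. Also $\phi_i^2\le\sum_{j\le i}2^{j-i-1}\delta_j^2$ and $|\Phi_i-t_j^*|\le(i-j+2)\delta$. So the sum exceeds the left side of (2) by at most $O(A\delta^2)$, and
$$\mathbf EV\ge d-(\kappa_d+o(1))/L.\tag{3}$$

*The negative examples.* Fix any subgroup $H$, and let $\mathrm{ord}(v)$ be the order of $v$ in $G/H$. For $i\ge1$,
$$\nu\{v:\mathrm{ord}(v)=2^i\}\le\delta.\tag{4}$$
Indeed, if $p_j=\Pr(2^ju\in H)$ for uniform $u$, the left side is $\sum_j\delta_j(p_{j+i}-p_{j+i-1})$, and $p_j$ is nondecreasing.

Say that $z\in H^\perp$ *survives* if no negative example has $v\cdot z=c$. Let $Y(H)$ be the surviving fraction of $H^\perp$, and let $H_v$ be the subgroup generated by $H$ and $v$. For $x=(v,v\cdot a)$ we have $1+r_x(S+x)=\mathrm{ord}(v)Y(H)/Y(H_v)$. Since $\min(p,1-p)=p\min(1,(1-p)/p)$,
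$$W=\mathbf EV-\mathbf E\int_{v\notin H}\Big(2-\mathrm{ord}(v)\frac{Y(H)}{Y(H_v)}\Big)^+d\nu(v).\tag{5}$$
The integrand is at most 1.

Let $\sigma(z)=\nu\{v\notin H:v\cdot z=0\}$. For uniform $z\in H^\perp$, the product $v\cdot z$ is uniform on the subgroup of order $\mathrm{ord}(v)$. So (4) gives $\mathbf E\sigma(z)\le\delta$. It also gives $\Pr(\sigma(z)>1)\le2^{-\Omega(1/\delta)}$: orders up to $2^{1/(2\delta)}$ contribute at most $1/2$, and Markov's inequality handles the rest.

An element $z$ survives with probability $e^{\sigma(z)-V}$. Two elements $z,z'$ both survive with probability at most $e^{\sigma(z)+\sigma(z')+\sigma(z-z')-2V}$. As $\sigma\le A$, it follows that, uniformly in $H$,
$$\mathbf E\big(e^VY(H)-1\big)^2=O(\delta).\tag{6}$$

By (4), the vectors with $1<\mathrm{ord}(v)<8e^A$ have mass $O(A\delta)$, and each has $\nu(H_v\setminus H)=O(A\delta)$. For these, the integrand in (5) is at most $2(1-Y(H)/Y(H_v))^+$. Applying (6) to $H$ and $H_v$ bounds its expectation by $O(\sqrt\delta)$. These vectors contribute $O(A\delta^{3/2})$.

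For the other vectors, the integrand vanishes unless $Y(H)<e^{-A}/4$. Call a negative example *coarse* if $\mathrm{ord}(v)\le\delta^{-1/3}$ and it eliminates some element of $H^\perp$. By (4), coarse examples have total intensity $O(\delta^{2/3})$. So two or more occur with probability $O(\delta^{4/3})$.

If at most one occurs, it leaves at least half of $H^\perp$. For each element left, divide the indicator that it survives the remaining examples by the probability of that event, and average these ratios. The average has mean 1 and is at most $2e^AY(H)$. Its variance is at most $4\mathbf E(e^{\sigma'(z)}-1)=O(\delta^{4/3})$, where $\sigma'$ is $\sigma$ restricted to orders above $\delta^{-1/3}$. Chebyshev's inequality now gives $\Pr(Y(H)<e^{-A}/4)=O(\delta^{4/3})$.

The last term in (5) is therefore $O(A\delta^{4/3})=o(1/L)$, and (3) completes the proof. □

## IV THE UPPER BOUND

**Theorem 3** $W^*(m)\le d-(\kappa_d-o(1))/L$.

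Take a sequence of problems with $m\to\infty$, and put $\Delta=d-W$. We must show that $\liminf L\Delta\ge\kappa_d$, so we may assume $\Delta\le O(1/L)$. Notation introduced in Section III is no longer in force.

We begin with two sources of slack in the one-inclusion bound. Let $a_{(d)}(U)$ be the $d$th largest of the numbers $a_x(U)$, or 0 if $|U|<d$.

**Lemma 4** *(i) In every problem, $\Delta\ge\mathbf E(1-a_{(d)}(S))^+$. In particular, $W\le d$.*

*(ii) Let $K=2^{\sqrt{\log L}}$ and $I(S)=\{x:\mathrm{err}_S(x)\ge1/K\}$. Then $\xi(I(S))\to0$ in probability.*

**Proof:** Weight each labeling of $S$ by its prior probability, and let $A_t$ be the set of labelings of weight above $t$. By the Mecke formula, $W$ is the expected sum, over edges, of the smaller weight of an endpoint. So
$$\Delta=\mathbf E\int_0^\infty\big(d|A_t|-\mathrm{edg}(A_t)\big)\,dt.\tag{7}$$

(i) Delete from $A_t$ all vertices of degree below $d$, and apply Lemma 1(i) to the rest. This shows that the integrand is at least the number of deleted vertices. A labeling of weight $w$ is such a vertex for an interval of $t$ of length $w(2-2^{a_{(d)}})^+\ge w(1-a_{(d)})^+$.

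(ii) Split $S=S_1+S_2$, where $S_2$ has intensity $K^{-2}\xi$. Partition $A_t$ into *fibers* according to the labels on $S_1$, and shift in the coordinates of $S_2$ until nothing changes. The number of edges within a fiber does not decrease. Neither does the number between two fibers, because shifting preserves inclusions. Every fiber becomes connected. So the integrand in (7) is at least the number of fibers consisting of two nonadjacent labelings.

Fix $c>0$ and let $I'=\{x:\mathrm{err}_{S_1}(x)\ge1/(2K)\}$. Let $\mathcal E$ be the event that $\xi(I')\ge c$ and $\int\mathrm{err}_{S_1}d\xi\le\sqrt K$. On $\mathcal E$, Lemma 1(ii) gives $J\subseteq I'$ with $K^{-O(1)}\le\xi(J)\le2K^{3/2}$, any two of whose points disagree with posterior probability at most $1/(16K)$.

With probability $K^{-O(1)}$, the sample $S_2$ has exactly two points in $J$, and the values of $\mathrm{err}_{S_1}$ at its other points sum to at most $1/(16K)$. Give those other points their likelier labels, and label the pair 00 or 11. Each of these two labelings has posterior probability at least $3/(8K)$, while all others together have at most $1/(8K)$. By (7), $\Delta\ge K^{-O(1)}\Pr(\mathcal E)$, so $\Pr(\mathcal E)\to0$.

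By (i), $\mathbf E\int\mathrm{err}_{S_1}d\xi\le2d$. Hence $\xi(I')\to0$ in probability. The same bound shows that $w(S)\ge w(S_1)/2$ with probability $1-o(1)$, and then $I(S)\subseteq I'$. □

We next isolate a set of bounded mass that contains the informative points. Fix $\varepsilon\in(0,1)$ and put $\mu=\xi/(1+\varepsilon)$. Split $S=S_0+S'$, with intensities $\varepsilon\mu$ and $\mu$. Run the algorithm of Lemma 1(iii) on $S_0$, and call a domain point *marked* if the resulting hypothesis misclassifies it. The $\mu$-mass $Z$ of the marked points satisfies $\Pr(Z>t)=O(e^{-ct})$. From now on, $c>0$ and implicit constants may depend on any fixed parameter, but not on $m$.

Let $P$ and $N$ be the marked and unmarked parts of $S'$. Given $\omega=(f,S_0,N)$, the sample $P$ is Poisson with intensity $\mu$ on the marked points. Let $P_\lambda$ be such a sample with intensity $\lambda\mu$. Integrals over points with no stated measure are over marked points, with respect to $\mu$. The *measure* of a set of pairs $(\omega,R)$, where $R$ is a $j$-tuple of marked points, is the expectation of $\int\mathbf 1\,dR$ over that set.

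For a multiset $R$ of marked points, put
$$g(R)=-\log w(S_0+N+R),\qquad g(x\mid R)=g(R+x)-g(R).$$
We abbreviate $a_x(S_0+N+R)$ to $a_x(R)$, and similarly for $r_x$ and $a_{(d)}$. Given $s\ge1$, call $R$ *tame* if every $R'\subseteq R$ satisfies the following.

- **(T1)** $a_x(R')\le a_x(R'-x')+s$ for all distinct $x,x'\in R'$.
- **(T2)** If $x\in R'$ and $r_x(R')\ge2^{-s/4}$, then $r_x(R'-Q)\ge2^{-s}$ for every $Q\subseteq R'-x$ with $|Q|<d$.

**Lemma 5** *Fix $j$.*

*(i) If a property of $(\omega,P)$ fails with probability $\rho$, then the $j$-tuples having a submultiset for which it fails have measure $O(\rho^c)$.*

*(ii) The $j$-tuples that are not tame have measure $O(2^{-cs})$.*

**Proof:** (i) On $|P|=i$, the law of $P$ given $\omega$ is $e^{-Z}\mu^i/i!$. For $t\ge1$, the measure in question is thus $O(t^je^t\rho)+\mathbf E[Z^j;Z>t]$. Take $t=1+\frac12\ln(1/\rho)$.

(ii) By (i), it suffices to bound the expected number of violations with $R'=P$. Given the labeled sample, let $p(U)$ be the posterior probability that all points of $U$ are marked. Then $\int_Xp(x)\,d\mu=\mathbf E[Z\mid S]$. By the Mecke formula, the expected number of violations of (T1) is
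$$\mathbf E\iint_{X^2}p(x+x')\,\mathbf 1[p(x+x')<2^{-s}p(x)p(x')]\,d\mu^2\le2^{-s}\mathbf EZ^2.$$
For (T2), apply the Mecke formula to $x$ and $Q$, with $|Q|=i$. A violation requires $1-p(x)<2^{-s}$ and $p(Q+x)\le2^{s/4}(p(Q)-p(Q+x))$. The expected number is therefore at most
$$2^{s/4}\,\mathbf E\int_{1-p(x)<2^{-s}}\mathbf E[Z^i;\,x\text{ unmarked}\mid S]\,d\mu(x).$$
The region of integration has mass at most $2\mathbf E[Z\mid S]$. The integrand is at most $2^{-s/2}\mathbf E[Z^{2i}\mid S]^{1/2}$. The result is $O(2^{-s/4})$. □

Given $k$ and $\zeta$, call a sample *regular* if exactly $d$ of its points have $a_x\ge k$ and all others have $a_x\le\zeta$. Points with $a_x\ge k$ are *essential*. A sequence $k=k(m)\to\infty$ is *admissible* if, for some $\zeta=\zeta(m)\to0$, the sample $S$ is regular with probability $1-o(1)$. This notion does not involve $\varepsilon$.

**Lemma 6** *The sequence $k=\sqrt{\log L}$ is admissible.*

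**Proof:** Fix $\zeta\in(0,1/2)$. A point with $\zeta\le a_x(S)<k$ lies in $I(S-x)$ and has $r_x(S)\ge\zeta/2$. Counting marked and unmarked points separately, the expected number of such points in $S'$ is at most
$$(1+2/\zeta)\,\mathbf E\int_{I(S)}p(x)\,d\mu\le(1+2/\zeta)\,\mathbf E\min\{Z,\xi(I(S))\}=o(1).$$
Each point of $S$ goes to $S'$ independently with probability at least $1/2$. So with probability $1-o(1)$, the whole sample has no such point.

By Lemma 4(i), $S$ then has at least $d$ essential points with probability $1-o(1)$. The Bayes algorithm errs on each essential point when it is left out, so their expected number is at most $W\le d$. Hence there are exactly $d$ with probability $1-o(1)$. Finally, let $\zeta\to0$ slowly. □

Now let $k$ be any admissible sequence, and put $s=\sqrt k$. Call $R$ *typical* if:

- $R$ is tame and $|R|\le\min(\zeta^{-1/2},k^{1/4})$;
- $g(R)\le dL+\sqrt L$; and
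- $S_0+N+R'$ is regular for every $R'\subseteq R$.

By Lemma 1(i), $S$ has $O(m^d)$ labelings in expectation, so $\Pr(g(P)>dL+\sqrt L)=o(1)$. Consider a multiset formed from boundedly many integration variables and Poisson samples of intensity $O(\mu)$ on the marked points. By Lemma 5, it is atypical on a set of measure $o(1)$. By Cauchy–Schwarz, this remains true after weighting by any polynomial in $Z$ and its size. We use this without further comment.

Let $\mathrm{cl}(R)$ be the set of marked $x$ with $g(x\mid R)<1$. Let $V(R)$ be the $\mu$-mass of the marked points outside $\mathrm{cl}(R)$. Call $B$ *independent* if $b\notin\mathrm{cl}(B-b)$ for all $b\in B$. An independent $B$ with $B\subseteq R\subseteq\mathrm{cl}(B)$ is a *basis* of $R$.

**Lemma 7** *Let $R$ be typical.*

*(i) On points and submultisets of $R$, the operator $\mathrm{cl}$ is monotone, and $R''\subseteq\mathrm{cl}(R')$ implies $g(R'+R'')=g(R')+o(1)$.*

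*(ii) The essential points in $R$ form its unique basis $B(R)$. If $R'\subseteq R$ and $g(R')\ge g(R)-1$, then $B(R')=B(R)$.*

**Proof:** Every increment $g(x\mid R')$ within $R$ is at most $\zeta$ or at least $k$. By (T1), enlarging $R'$ raises it by $o(k)$. This gives monotonicity, and a union bound gives the rest of (i).

Deleting an inessential point lowers any other $a_x$ by at most $\zeta$. So essential points stay essential, and by regularity no new ones appear. Repeating this shows that $B(R)$ is a basis, and proves the last assertion. By (i), that assertion applies to any basis $R'$, which gives uniqueness. □

A triple $(T,x,y)$ with $|T|=d-1$ is an *exchange* if $T+x$ and $T+y$ are independent, $y\in\mathrm{cl}(T+x)$, and $x\notin\mathrm{cl}(T+y)$. Writing $V=V(T+y)$, define
$$\langle F\rangle=\frac1{(d-1)!}\,\mathbf E\int_{\text{exchanges}}F\,e^{-V}\,dT\,dx\,dy.$$
By the Mecke formula, this is the expected sum of $\int F\,dx$ over all $(T,y)$ such that $T+y$ is a basis of $P$. Here $x$ ranges over the points that complete an exchange.

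**Lemma 8** *We have $\langle1\rangle\le d+o(1)$. For continuous, compactly supported $\psi$, the quantity $\langle\psi(V)\rangle$ tends to $\int_0^\infty v\gamma(v)\psi(v)\,dv$ as first $m\to\infty$ and then $\varepsilon\to0$.*

**Proof:** The expected number of essential points of $S$ in $S_0$ is at most $d\varepsilon$. In $N$ it is
$$\mathbf E\int_X(1-p(x))\,\mathbf 1[1-p(x)\le2^{-k}]\,d\mu\le2^{1-k}\mathbf EZ.$$
Thus $\Pr(|B(P)|<d)\le d\varepsilon+o(1)$.

The expected number of bases of $P_\lambda$ of size $j$ is
$$b_j(\lambda)=\frac{\lambda^j}{j!}\,\mathbf E\int_{B\text{ independent}}e^{-\lambda V(B)}\,dB.$$
By Lemma 7, $\sum_{j\le d}b_j(\lambda)=1+o(1)$. For fixed $\lambda\ge1$, we have $b_j(\lambda)\le\lambda^jb_j(1)$, so the terms with $j<d$ sum to at most $\lambda^dd\varepsilon+o(1)$. Hence
$$\mathbf E\big[e^{-(\lambda-1)V(B(P))};\,|B(P)|=d\big]=\lambda^{-d}b_d(\lambda)+o(1)\to\lambda^{-d}.$$
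So the limiting law of $V(B(P))$ has density $\gamma$.

Suppose that $P+x$ is typical, $|B(P)|=d$ and $x\notin\mathrm{cl}(B(P))$. By Lemma 7, $B(P+x)=B(B(P)+x)$, and this basis contains $x$. If it has size $d$, there is exactly one exchange $(T,x,y)$ with $T+y=B(P)$. Otherwise there is none.

By the Mecke formula, the typical pairs $(P,x)$ with $x\in B(P+x)$ have measure at most $d$. Those that also have $|B(P+x)|<d$ have measure at most $d^2\varepsilon+o(1)$. Since $x\notin\mathrm{cl}(B(P))$ ranges over a set of mass $V(B(P))$, both claims follow. □

Fix $\eta\in(0,1/4)$ and put $\theta=1-\eta$. For constants $\Lambda$ and $n$ chosen below, call an exchange *good* if it satisfies the following.

- **(G1)** $\eta\le V\le1/\eta$.
- **(G2)** Let $Q$ and $Y$ be independent Poisson samples, of intensity $\mu$ on the marked points and $\Lambda\mu$ on $\mathrm{cl}(T+x)$ respectively. With probability at least $1-\eta e^{-1/\eta}$, the multiset $T+x+y+Q+Y$ is typical and has size at most $n$, and $y\in\mathrm{cl}(T-b+x+Y)$ for every $b\in T$.
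- **(G3)** The mass $\beta=\beta(T,y)$ of those $x'$ for which $(T,x',y)$ is an exchange satisfying (G1) and (G2) is at least $\eta$.

By the Mecke formula, the expected mass of $\mathrm{cl}(T+x)\setminus\mathrm{cl}(T-b+x+Y)$ is $1/\Lambda$ times the expected number of $z\in Y$ outside $\mathrm{cl}(T-b+x+Y-z)$. In the typical case there are at most $d$ such $z$. By Markov's inequality, we can therefore choose $\Lambda$ and then $n$ so that (G2) fails on $\langle\cdot\rangle$-mass at most $\eta+o(1)$. Condition (G3) removes at most a further $\eta d\,b_d(1)\le d\eta+o(1)$.

Let $\langle\cdot\rangle_*$ be the restriction of $\langle\cdot\rangle$ to good exchanges. Lemma 8 and approximation from below give, for every continuous $\psi\ge0$ on $(0,\infty)$,
$$\liminf_{\eta\to0}\ \liminf_{\varepsilon\to0}\ \liminf_{m\to\infty}\ \langle\psi(V)\rangle_*\ge\int_0^\infty v\gamma(v)\psi(v)\,dv.\tag{8}$$

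Cut the real line into intervals of length $\theta$ with an independent uniform offset, and include this offset in all expectations. Given $T$, the *level* of $y$ is the interval containing $g(T+y)$. For a good exchange, let $\alpha=\alpha(T,x,y)$ be the mass of those $y'$ at the level of $y$ for which $(T,x,y')$ is good.

The next lemma is the central step. It charges ties between levels to $\Delta$.

**Lemma 9** $\theta(1-2\eta)\langle\alpha/\beta\rangle_*\le2\Delta+O(2^{-cs})$.

**Proof:** Put $u=|g(T+y)-g(T+y')|$. Say that $(T,y,y')$ is a *tie* in $R\supseteq T+y+y'$ if:

- $T$ is the set of points $z\in R$ with $a_z(R)\ge k/2$;
- $y$ and $y'$ are exactly the points $z\in R-T$ with $g(T+z)\ge g(R)-2$; and
- $(\theta-u)^+\le(1-a_{(d)}(R))^+$.

Any $R$ contains at most two ties, which differ by the order of $y$ and $y'$. With $Q$ as in (G2), Lemma 4(i) and the Mecke formula give
$$\frac1{(d-1)!}\,\mathbf E\int(\theta-u)^+\Pr\nolimits_Q\big((T,y,y')\text{ is a tie in }T+y+y'+Q\big)\,dT\,dy\,dy'\le2\Delta.\tag{9}$$

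Let $(T,x,y)$ and $(T,x,y')$ be good, with $u\le\theta$. With probability at least $(1-2\eta)e^{-V}$, we have $Q\subseteq\mathrm{cl}(T+y)$ and the events in (G2) hold for both exchanges. Assume this, and assume that $T+x+y+y'+Q+Y$ is tame. We claim that, for large $m$, the triple $(T,y,y')$ is a tie in $R=T+y+y'+Q$.

First, the points of $T$ remain surprising. By Lemma 7, $T+x$ is the basis of $R_1=T+x+y+Q+Y$, so $a_b(R_1)\ge k$ for $b\in T$. Since $y'\in\mathrm{cl}(T-b+x+Y)$, (T1) gives $g(y'\mid R_1-b)=O(s)$. Hence $a_b(R_1+y')\ge k-O(s)$. Using (T1) again,
$$a_b(R')\ge k-O(s)\quad\text{whenever }b\in T\text{ and }b\in R'\subseteq R.\tag{10}$$

Second, let $R_0=T+y+y'$. We show that $r_y(R_0)$ and $r_{y'}(R_0)$ cannot both be at least $2^{-s/4}$. Suppose they are. For $J\subseteq R_0$, draw $f'$ from $\Pi$ conditioned on agreement with $f$ on $S_0+N+R_0-J$.

- By (10), $f'$ agrees with $f$ at each $b\in J\cap T$ with probability at most $2^{-k+O(s)}$.
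- If $J$ contains both $y$ and $y'$, the same bound holds at each of them. This follows from (T1), because $g(y\mid T)$ and $g(y'\mid T)$ are at least $k$.
- If $J$ contains just one of them, (T2) shows that $f'$ disagrees with $f$ there with probability at least $2^{-s-1}$.

As $s=o(k)$, in every case $f'$ disagrees with $f$ on all of $J$ with positive probability. So $\mathcal F$ shatters the $d+1$ points of $R_0$, a contradiction. It follows that
$$g(R_0)=\max\{g(T+y),g(T+y')\}+o(1).$$

Third, we add $Q$. By Lemma 7(i), $Q$ eliminates an $o(1)$ fraction of the prior mass consistent with $S_0+N+T+y$. At least a third of that mass is consistent with $y'$. So $g(R)=g(R_0)+o(1)$, and both $a_y(R)$ and $a_{y'}(R)$ are at most $u+o(1)$.

The basis of $T+y+Q$ is $T+y$, which has size $d$. So every $z\in S_0+N+Q$ is inessential in that sample, and $r_z(R)=O(r_z(T+y+Q))=o(1)$. Consequently $a_{(d)}(R)\le u+o(1)$. Finally, $z\in Q$ implies $g(T+z)\le g(T+Q)\le g(R)-k$. Together with (10), these facts prove the claim.

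Thus the probability in (9) is at least $(1-2\eta)e^{-V}$, minus the probability that $T+x+y+y'+Q+Y$ has size at most $n+1$ and is not tame. Multiply this inequality by $(\theta-u)^+/\beta(T,y)$, and integrate over the $x$ for which both exchanges are good. These $x$ have mass at most $\beta(T,y)$. Then integrate over $\omega,T,y,y'$.

Since $\beta\ge\eta$, Lemma 5(ii) bounds the contribution of the untame multisets by $O(2^{-cs})$. The probability that $y$ and $y'$ have the same level is $(\theta-u)^+/\theta$. So the main term is $\theta(1-2\eta)\langle\alpha/\beta\rangle_*$, and (9) gives the lemma. □

For $k=\sqrt{\log L}$, the error term in Lemma 9 is larger than $1/L$. However, the lemma itself lets us increase $k$.

**Lemma 10** *The sequence $k'=(\log L)^4$ is admissible.*

**Proof:** Work with $k=\sqrt{\log L}$, and let $\chi$ indicate that $g(T+x)-g(T+y)\le k'+1$. Every exchange has $g(T+y)<g(T+x)+1$. So for given $T$ and $x$, the points $y$ with $\chi=1$ occupy $O(k')$ levels. On each level, the integral of $1/\alpha$ over good $y$ is at most 1. Since $\beta\le V\le1/\eta$, we get $\langle\chi\beta/\alpha\rangle_*=O(k')$. By Lemma 9,
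$$\langle\chi\rangle_*^2\le\langle\alpha/\beta\rangle_*\,\langle\chi\beta/\alpha\rangle_*=O\big(k'(\Delta+2^{-cs})\big)=o(1).$$
If $P+x$ is typical, $T+y=B(P)$ and $\chi=0$, then $g(x\mid P)\ge k'$. Each typical pair $(P,x)$ gives at most one exchange. The Mecke formula therefore yields
$$\mathbf E\big[\#\{x\in P:a_x(P)\ge k'\};\,P\text{ typical}\big]\ge\langle1\rangle_*-o(1).$$
The count is at most $d$. By (8), the right side can be made arbitrarily close to $d$ by the choice of $\eta$ and $\varepsilon$. Hence, with probability $1-o(1)$, all $d$ essential points of $S$ have $a_x\ge k'$. □

From now on $k=(\log L)^4$, so that $2^{-cs}=o(1/L)$ and $s=o(L)$. It remains to show that there are not too many levels. Put $\psi(v)=(d!\,e^vv^{-d-1})^{1/2}$.

**Lemma 11** $\displaystyle\Big\langle\frac{\psi(V)^2\,\beta}{\alpha+\eta^2/L}\Big\rangle_*\le\frac{(d+o(1))L}{\theta^2}$.

**Proof:** Let $\bar g=\min(g,dL+\sqrt L)$ and $H(\lambda)=\mathbf E\bar g(P_\lambda)$. Put
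$$i(R,x,x')=\bar g(R+x)+\bar g(R+x')-\bar g(R)-\bar g(R+x+x').$$
Differentiating the Poisson series gives $H'\ge0$ and $H''(\lambda)=-\mathbf E\iint i(P_\lambda,x,x')\,dx\,dx'$. For every $\lambda_0$, integration by parts gives
$$\int_0^{\lambda_0}\lambda\,\mathbf E\iint i(P_\lambda,x,x')\,dx\,dx'\,d\lambda=H(\lambda_0)-H(0)-\lambda_0H'(\lambda_0)\le dL+\sqrt L.\tag{11}$$

Choose a constant $\lambda_0$ such that $\int_0^{\lambda_0}\lambda^de^{-\lambda v}d\lambda\ge\theta\,d!\,v^{-d-1}$ for all $v\ge\eta$. Define
$$\Xi(R,x,x')=\sum_{T\subseteq R,\ |T|=d-1}\ \int\frac{\mathbf 1[(T,x,y)\text{ and }(T,x',y)\text{ are good},\ R\subseteq\mathrm{cl}(T+y)]}{\alpha(T,x,y)+\eta^2/L}\,dy.$$
Apply the Mecke formula to $T$, and note that integration over $x'$ produces $\beta$. This gives
$$\int_0^{\lambda_0}\lambda\,\mathbf E\iint\Xi(P_\lambda,x,x')\,dx\,dx'\,d\lambda\ge\theta\Big\langle\frac{\psi(V)^2\beta}{\alpha+\eta^2/L}\Big\rangle_*.\tag{12}$$
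The integrand in $\Xi$ is at most $L/\eta^2$. So the terms for which $R+x+x'+y$ is atypical contribute $o(L)$ to the left side.

Consider a remaining term. By Lemma 7, $g(R+y)=g(T+y)+o(1)$ and $g(R+x+y)=g(T+x)+o(1)$, and likewise for $x'$. In particular $B(R+x)=T+x$, so $R$ and $x$ determine $T$. By monotonicity of $g$ and (T1),
$$g(R+x+x')\le g(R+y+x)+g(R+y+x')-g(R+y)+s.$$
Combining these facts gives
$$g(R)-1\le g(T+y)\le g(R)+i(R,x,x')+s+1.$$
So the relevant $y$ occupy at most $(i+s+4)/\theta$ levels, each of which contributes at most 1 to $\Xi$.

This bound is nonnegative whenever $R+x+x'$ is typical, by (T1). Elsewhere $|i|=O(L)$, on a set of measure $o(1)$. The left side of (12) is therefore at most $\theta^{-1}$ times the left side of (11), plus $o(L)$. □

**Proof of Theorem 3:** By Cauchy–Schwarz, Lemmas 8, 9 and 11, and the bound $\beta\ge\eta$,
$$\langle\psi(V)\rangle_*^2\le\Big\langle\frac{\alpha+\eta^2/L}\beta\Big\rangle_*\Big\langle\frac{\psi(V)^2\beta}{\alpha+\eta^2/L}\Big\rangle_*\le\frac d{\theta^2}\left(\frac{2L\Delta}{\theta(1-2\eta)}+d\eta\right)+o(1).$$
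On the other hand, $v\gamma(v)\psi(v)=\sqrt{d\,\gamma(v)}$, whose integral is $\sqrt{2d\kappa_d}$. Let $m\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. By (8), we obtain $2d\kappa_d\le2d\liminf L\Delta$, as required. □
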